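# An Optimal Approximation Scheme for Online Resource Allocation Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm allocates $m$ resources over $H$ periods while an adversary watches the inventory and chooses the requests. The dynamic program for the firm's best revenue guarantee is exponential in $m$. We compute a $(1-\epsilon)$-optimal policy with $HN^{O(\tau\epsilon^{-2}\log(2d\tau/\epsilon))}$ Bellman backups. Here $N$ counts the distinct resource bundles, $d$ bounds their size, and $\tau$ is the horizon divided by the smallest capacity. For fixed $\tau$ and any number of resources, this is a polynomial-time approximation scheme for personalized assortment and a quasi-polynomial one for online linear programming. The method extends, with additive error, to inventory-dependent request sets, divergence budgets, and the best competitive ratio of a given instance. We also show that the exponent is optimal. On instances of size $n$, the problem requires time $n^{\Theta(\tau\epsilon^{-2}\log n)}$ under Gap-ETH. When request sets depend on inventory, the same lower bound holds unconditionally for the number of simulator calls.

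## 1. Introduction

A firm that sells from limited stock must answer each request before it sees the next. The classical protection against uncertain demand is a rule with a competitive ratio, such as inventory balancing (Golrezaei et al. 2014) or dual mirror descent (Balseiro et al. 2023). These rules ignore what the firm knows about its own instance.

Wang et al. (2026) pose the instance-specific problem. The firm knows which requests are admissible in each period and inventory state. It seeks the largest revenue $V^*$ that it can guarantee against an adversary who reacts to the remaining stock. Because the exact recursion has exponentially many states, they turn to reinforcement learning. Their convergence theorem concerns a table indexed by all reachable inventories, and their sample bound can be exponential in the horizon. On large instances their neural policies have no certificate of near-optimality.

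This leaves a basic question open: can a provably near-optimal robust policy be computed when there are many resources, and at what cost? We answer it with matching upper and lower bounds. The governing parameter is the *load* $\tau$, the horizon divided by the smallest capacity. The load is constant in the usual scaling where capacities grow with the horizon, and it is at most 10 in the experiments of Wang et al. There are three contributions.

**A transfer theorem.** We compare the instance with a *lot game*, in which an allocation rarely consumes anything but then consumes a large lot. Any policy for either game yields a bid-price policy for the other with almost the same guarantee (Theorem 1). The proof does not use concavity of the value function, which can fail when requests depend on inventory.

**An approximation scheme.** Few lots are ever consumed, so the lot game has a small state space. Solving it gives a near-optimal policy and a certified lower bound on its revenue (Theorem 2). No large-inventory or stationarity assumption is needed.

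**Matching lower bounds.** Under Gap-ETH, the exponent cannot be improved in the load, the accuracy, or the instance size, even with inventory-independent request sets (Theorem 3). With inventory-dependent sets, no simulation-based method can improve it (Theorem 4).

### 1.1. Literature

**Online allocation and robust revenue management.** Perakis and Roels (2010) optimize max-min revenue and regret within classes of booking-limit controls. Devanur et al. (2019) let an adaptive adversary choose request distributions and use multiplicative prices. They compete with static linear programs for those distributions, rather than with the value of the dynamic game. Zuzic et al. (2020) learn online algorithms by adversarial training, and Günther et al. (2013) approximate optimal competitive ratios in scheduling.

**Approximation of dynamic programs.** Robust dynamic programming (Iyengar 2005) enumerates states, and sparse sampling (Kearns et al. 2000) is exponential in the horizon. The scheme of Halman and Nannicini (2019) needs a scalar state. With unit capacities, and hence large load, even the optimal stochastic matching policy is PSPACE-hard to approximate (Papadimitriou et al. 2021). We know of no earlier approximation scheme for $V^*$ with a growing number of resources.

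**Guides and sparsification.** Steering a system along a simulated one is the control-with-a-guide method of Krasovskii and Subbotin (1988), a relative of approachability (Blackwell 1956). Averboukh (2016) uses stochastic guides. Replacing many small terms by a few random large ones is Maurey's method (Pisier 1981), which underlies quasi-polynomial algorithms for static games (Lipton et al. 2003, Barman 2015). We combine these ideas with the product update of Cesa-Bianchi et al. (2007) and a drift-plus-penalty argument (Neely 2010). The new element is a sparse guide that can be followed under hard capacity constraints, with an error independent of the number of resources.

**Quasi-polynomial hardness.** Aaronson et al. (2014) approximate free games in time $n^{O(\epsilon^{-2}\log n)}$ and prove an ETH lower bound of $n^{\tilde\Omega(\epsilon^{-1}\log n)}$. Golowich (2026) conditionally raises the latter exponent to any power below one of $\epsilon^{-2}\log n$. Like Aaronson et al., we group clauses into blocks of square-root size. Our reduction assumes Gap-ETH and loses only a constant factor in the exponent.

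## 2. Model Formulation

We follow the timing of Wang et al. (2026). Resource $i\in\{1,\dots,m\}$ has capacity $C_i\in[1,H]$. Put $c=\min_iC_i$ and $\tau=H/c$. The state $x_h\in[0,1]^m$ lists the fractions of capacity consumed before period $h$, with $x_1=0$. We write $\|\cdot\|$ for the maximum norm.

In period $h$, the adversary picks a distribution from a nonempty compact set $\mathcal U_h(x_h)$ of distributions on a finite set of request types. A type $b$ is drawn. The firm observes it and picks an action $a$ from a finite set $\mathcal A_h(b)$. A set $\mathcal B_h(x)$ of admissible types corresponds to $\mathcal U_h(x)=\Delta(\mathcal B_h(x))$, the set of all distributions on it.

The action yields a revenue $R\in[0,1]$ and consumes a bundle $W$. Their joint law has finite support and depends only on $(h,a,b)$. Bundles come from a set of $N\ge2$ vectors in $[0,1]^m$ that includes $0$. Each has $\ell_1$ norm at most $d$, where $d\ge1$. Define
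$$r_h(a,b)=\mathbb E[R],\qquad u_h(a,b)=\mathbb E\big[(W_i/C_i)_{i\le m}\big].$$
An action is feasible if every bundle it can produce fits in the remaining stock. The firm may always reject, which earns and consumes nothing.

Policies may be randomized and history dependent. The robust revenue $\operatorname{Rev}(\mu)$ of a policy $\mu$ is its infimal expected revenue over adversaries, and $V^*=\sup_\mu\operatorname{Rev}(\mu)$.

**Example 1 (Personalized assortment).** An action is an assortment, and the customer buys at most one product under a multinomial logit (MNL) model. Here $N=m+1$ and $d=1$.

**Example 2 (Online linear programming).** A type lists service options with deterministic rewards and bundles. Both $N$ and $d$ are at most the size of the instance.

### 2.1. Markov policies and dynamic programming

Standard backward induction gives $V^*=V_1(0)$ and an optimal Markov policy, where $V_{H+1}=0$ and
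$$V_h(x)=\min_{\nu\in\mathcal U_h(x)}\sum_b\nu(b)\max_{a\text{ feasible}}\big\{r_h(a,b)+\mathbb E[V_{h+1}(x_{h+1})\mid x,a,b]\big\}.\tag{1}$$
A *backup* evaluates (1) at one state. It takes polynomial time when admissible types and actions are listed explicitly. Our running times count arithmetic operations.

### 2.2. Inventory-dependent requests

An approximation cannot resolve the inventory exactly, so we specify how request sets respond to small changes in it.

**Assumption 1.** There are a constant $L\ge0$ and nonempty compact sets $\mathcal U_h^\delta(x)$, for $\delta\ge0$ and $x\in[0,1]^m$, with $\mathcal U^0_h=\mathcal U_h$ and the following property. If $\|x-y\|\le\delta'$, then each $\nu\in\mathcal U_h^\delta(x)$ is within total variation distance $L\|x-y\|$ of some $\nu'\in\mathcal U_h^{\delta+\delta'}(y)$.

We call $\delta$ the *tolerance*. Let $V^*_\delta$ be the value under the sets $\mathcal U^\delta_h$, which is nonincreasing in $\delta$. There are three main cases.

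1. *Inventory-independent sets.* Take $\mathcal U_h^\delta=\mathcal U_h$ and $L=0$. Then $V^*_\delta=V^*$.

2. *Threshold rules.* Type $b$ is admissible at tolerance $\delta$ when $f_{h,b}(x)\le\delta$, where $f_{h,b}$ is 1-Lipschitz. Here $L=0$. Every rule with closed admissibility regions has this form, with $f_{h,b}$ the distance to the region. Then $V^*_\delta$ is the value when the adversary may misread each stock by a fraction $\delta$ of its capacity.

3. *Fixed divergence budgets.* Let $\mathcal U_h(x)=\{\nu:\operatorname{KL}(\nu\|\bar\nu_x)\le D_h\}$, where the logarithm of each forecast probability $\bar\nu_x(b)$ is $L$-Lipschitz in $x$. Put $\omega=e^{-L\|x-y\|}$ and $\nu'=\omega\nu+(\bar\nu_y-\omega\bar\nu_x)$. The term in parentheses is nonnegative. Joint convexity of KL gives $\nu'\in\mathcal U_h(y)$, and its distance from $\nu$ is at most $1-\omega\le L\|x-y\|$. So we may take $\mathcal U^\delta_h=\mathcal U_h$, and $V^*_\delta=V^*$.

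**Remark 1 (Threshold rules need a tolerance).** Give $m$ products capacity $H$, and let the firm give away one unit of product $i$ in period $i\le m$. Afterwards, force the adversary to pay 1 per period exactly when the set of products used satisfies a given formula. Then $\tau=d=1$, and it is NP-hard to tell whether $V^*$ is $0$ or $H-m$. Such sensitivity is rare among threshold levels, since monotonicity gives $\int_0^{\delta_0}(V^*_\delta-V^*_{\delta+\epsilon})\,d\delta\le\epsilon V^*$ for every $\delta_0$.

## 3. A Lot-Game Framework for Online Robust Allocation

### 3.1. The lot game

For an integer $\Lambda\ge1$, the *lot game* $G(\Lambda,\delta)$ has the request sets $\mathcal U_h^\delta$ and the original actions and revenues. After a bundle $W$ is drawn, an independent coin decides the consumption. It is the *lot* $\Lambda W$ with probability $1/\Lambda$, and zero otherwise. An action is feasible if all its possible lots fit.

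Mean consumption is still $u_h(a,b)$, and $G(1,0)$ is the original problem. Write $\operatorname{Rev}^\Lambda_\delta$ and $V^\Lambda_\delta$ for the robust revenue and value of $G(\Lambda,\delta)$. For $\epsilon\in(0,1)$, set
$$\theta=\frac\epsilon3e^{-3L\tau},\quad \rho=\epsilon e^{-L\tau},\quad p=2\log\frac{10d\tau^2}{\epsilon},\quad \kappa=\frac{\theta^2}{32p},\quad \eta=\frac{4p}\theta.\tag{2}$$

### 3.2. Bid prices from a simulated guide

A firm playing $G(\Lambda,\delta)$ privately simulates a *guide*: a run of $G(\Lambda',\delta+\epsilon)$ under a policy $\mu'$, with state $y_h$. In that simulation the firm plays the adversary. Let $\bar V$ bound the worst-case expected remaining revenue of $\mu'$ after every history. The choice $\bar V=H$ is always valid.

**Algorithm 1 (Bid prices that follow a guide).** Set $x_1=y_1=z_1=0$ and $P_1=Q_1=\mathbf 1\in\mathbb R^m$. For $h=1,\dots,H$:

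1. If $\|z_h\|>\theta/2$ or $\|x_h-y_h\|>\rho$, stop and reject all remaining requests.
2. Set the prices and the surplus of each type:
$$\lambda_h=\eta\bar Ve^{-p}(P_h-Q_h),\qquad \phi_h(b)=\max_{a\in\mathcal A_h(b)}\{r_h(a,b)-\langle\lambda_h,u_h(a,b)\rangle\}.$$
3. Observe the real type. Take a maximizing action with probability $1-\theta$, and otherwise reject. Let $X_h=x_{h+1}-x_h$.
4. Choose $\nu_h^\circ$ minimizing $\langle\nu,\phi_h\rangle$ over $\mathcal U_h^\delta(x_h)$. Choose $\nu_h'\in\mathcal U_h^{\delta+\epsilon}(y_h)$ within distance $L\|x_h-y_h\|$ of it.
5. Send the guide a type $b'\sim\nu_h'$ and let $\mu'$ act. Let $Y_h=y_{h+1}-y_h$. With a fresh coin, set $I_h=1$ with probability $\min\{1,\nu_h^\circ(b')/\nu_h'(b')\}$, and $I_h=0$ otherwise.
6. Put $Z_h=X_h-(1-\theta)I_hY_h$. Update coordinatewise:
$$z_{h+1}=z_h+Z_h,\qquad P_{h+1}=P_h(1+\eta Z_h),\qquad Q_{h+1}=Q_h(1-\eta Z_h).$$

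When $L=0$, we have $\nu'_h=\nu^\circ_h$ and $I_h=1$.

**Theorem 1 (Transfer between lot sizes).** *Under Assumption 1, let $\Lambda,\Lambda'\le\kappa c$. For every guide policy $\mu'$, Algorithm 1 is a feasible policy $\mu$ for $G(\Lambda,\delta)$, and*
$$\operatorname{Rev}^\Lambda_\delta(\mu)\ \ge\ \Big(1-\frac\epsilon3\Big)\operatorname{Rev}^{\Lambda'}_{\delta+\epsilon}(\mu')-\frac{\epsilon\bar V}{2\tau}-\epsilon c\,L\tau e^{-L\tau}.\tag{3}$$

**Why the firm keeps up with the guide.** At the current prices, the guide receives the worst request distribution, while the firm makes the best response to its own request. The real adversary therefore cannot push the firm behind the guide in the priced direction. The prices grow exponentially with the discrepancy in each resource, so control of this one direction controls all resources.

### 3.3. The approximation scheme

We solve the lot game with $\Lambda=\lfloor\kappa c\rfloor$ by backward induction, allowing only $O(\tau/\kappa)$ lots. Its optimal policy becomes the guide.

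**Theorem 2 (Approximation scheme).** *Under Assumption 1, for each $\epsilon\in(0,1)$ there is*
$$k=O\Big(e^{6L\tau}\,\frac{\tau}{\epsilon^2}\log\frac{2d\tau}{\epsilon}\Big)$$
*such that at most $HN^k$ backups produce a policy $\mu$ and a number $v$ with*
$$V^*\ge\operatorname{Rev}(\mu)\ge v\ge(1-\epsilon)V^*_\epsilon-\epsilon c.\tag{4}$$
*If the request sets do not depend on inventory, then $L=0$ and $v\ge(1-\epsilon)V^*$.*

The exponent depends on $H$ only through $\tau$, and on $m$ only through $\log d$.

**Corollary 1 (Assortment).** *In Example 1 with type sets $\mathcal B_h$, a policy with $\operatorname{Rev}(\mu)\ge(1-\epsilon)V^*$ can be computed in time $(m+1)^{O(\tau\epsilon^{-2}\log(2\tau/\epsilon))}$ times a polynomial in the input size.*

The scheme also handles hindsight benchmarks. For a type sequence $U$, let $\operatorname{OPT}(U)$ be the usual offline linear program. It maximizes expected revenue over randomized actions, with the capacity constraints imposed on expected consumption. For $\alpha\in[0,1]$, let $\operatorname{Reg}_\alpha(\mu)$ be the supremum over adversaries of $\mathbb E[\alpha\operatorname{OPT}(U)-\text{revenue}]$.

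**Corollary 2 (Instance-optimal regret and competitive ratio).** *Consider an explicitly listed instance of size $n$ with type sets $\mathcal B_h$. In time $n^{O(\tau^3\epsilon^{-4}\log^2n)}$ one can compute $\mu$ and $\hat R$ with*
$$\operatorname{Reg}_\alpha(\mu)\le\hat R\le\inf_{\tilde\mu}\operatorname{Reg}_\alpha(\tilde\mu)+\epsilon H.$$
*Suppose also that $\operatorname{OPT}(U)\ge\beta H$ for every admissible $U$. Then the same time suffices to find a policy whose worst-case ratio of expected revenue to $\mathbb E[\operatorname{OPT}(U)]$ is within $\epsilon+\epsilon/\beta$ of the best for the instance.*

## 4. Computational Limits and Operational Implications

### 4.1. Lower bounds

We use randomized Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017). After the linear-size degree reduction of Papadimitriou and Yannakakis (1991), it reads as follows.

**Gap-ETH.** There are constants $\gamma,\gamma_0>0$ and $D$ with this property. Consider 3CNF formulas with $M$ clauses and each variable in at most $D$ clauses. No algorithm running in time $2^{\gamma_0M}$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

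**Theorem 3 (The exponent is optimal).** *Under Gap-ETH there are $\beta_0,\epsilon_0>0$ such that the following holds for all fixed $\epsilon\in(0,\epsilon_0]$ and $\tau\ge4$. Consider online linear programs of size $n$ with load at most $\tau$ and inventory-independent type sets. No randomized algorithm with total running time $n^{\beta_0\tau\epsilon^{-2}\log n}$ can do either of the following:*

*(a) estimate $V^*$ within a factor $1\pm\epsilon$ with probability $2/3$;*

*(b) execute a policy with robust revenue at least $(1-\epsilon)V^*$.*

Theorem 2 solves both tasks in time $n^{O(\tau\epsilon^{-2}\log n)}$. The next bound needs no complexity assumption.

**Theorem 4 (Simulation lower bound).** *There is $\beta_1>0$ such that the following holds for fixed $\epsilon\in(0,1/64]$ and $\tau\ge2$, and all large $n$. There is a family of online linear programs, with load at most $\tau$, $d\le n$ and $N\le\tau n$, that differ only in their threshold rules. Suppose a randomized method learns the rule by evaluating $\mathcal U_h^\delta(x)$ at points of its choice, and guarantees expected revenue $(1-\epsilon)V_\epsilon^*-\epsilon c$ on the whole family. Then it needs $n^{\beta_1\tau\epsilon^{-2}\log n}$ evaluations in the worst case.*

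A simulated episode evaluates the rule at most $H$ times. The bound therefore applies to reinforcement learning with any function approximator.

### 4.2. Operational implications

**Bid prices suffice.** For fixed $\tau$, $d$ and $L$, randomized bid-price controls attain (4) once inventories are large, even when requests react to inventory. A price can be negative, because using a resource can move the state toward better requests.

**Learning can use the lot game.** Theorem 1 accepts any guide. A policy trained on the lot game, by the method of Wang et al. or any other, carries its robust revenue over to the original system up to the loss in (3).

## 5. Conclusion

Robust online allocation at bounded load has no exponential dependence on the number of resources. Under Gap-ETH, its cost for online linear programming is $n^{\Theta(\tau\epsilon^{-2}\log n)}$. The constants in (2) are large, so the scheme settles the complexity of the problem without replacing practical heuristics. We have not shown that the factor $e^{6L\tau}$ is necessary, or that the exponent is optimal for assortment alone. Replenishment and inventory-dependent outcome laws also remain open.

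## References

Aaronson S, Impagliazzo R, Moshkovitz D (2014) AM with multiple Merlins. *CCC*. arXiv:1401.6848.

Averboukh Y (2016) Approximate solutions of continuous-time stochastic games. *SIAM J. Control Optim.* 54(5).

Balseiro SR, Lu H, Mirrokni V (2023) The best of many worlds: Dual mirror descent for online allocation problems. *Oper. Res.* 71(1).

Barman S (2015) Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*.

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6(1).

Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Devanur NR, Jain K, Sivan B, Wilkens CA (2019) Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *J. ACM* 66(1).

Dinur I (2016) Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

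Golowich N (2026) The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136.

Golrezaei N, Nazerzadeh H, Rusmevichientong P (2014) Real-time optimization of personalized assortments. *Management Sci.* 60(6).

Günther E, Maurer O, Megow N, Wiese A (2013) A new approach to online scheduling: Approximating the optimal competitive ratio. *SODA*.

Halman N, Nannicini G (2019) Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM J. Optim.* 29(2).

Iyengar GN (2005) Robust dynamic programming. *Math. Oper. Res.* 30(2).

Kearns M, Mansour Y, Singh S (2000) Fast planning in stochastic games. *UAI*.

Krasovskii NN, Subbotin AI (1988) *Game-Theoretical Control Problems*. Springer.

Lipton RJ, Markakis E, Mehta A (2003) Playing large games using simple strategies. *EC*.

Manurangsi P, Raghavendra P (2017) A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

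Neely MJ (2010) *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Papadimitriou C, Pollner T, Saberi A, Wajc D (2021) Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*.

Papadimitriou C, Yannakakis M (1991) Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43(3).

Perakis G, Roels G (2010) Robust controls for network revenue management. *Manufacturing Service Oper. Management* 12(1).

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Talluri K, van Ryzin G (2004) Revenue management under a general discrete choice model of consumer behavior. *Management Sci.* 50(1).

Wang Z, Li H, Chen N, Song J (2026) Reinforcement learning for online resource allocation against an adaptive adversary. arXiv:2611.39876.

Zuzic G, Wang D, Mehta A, Sivakumar D (2020) Learning robust algorithms for online allocation problems using adversarial training. arXiv:2010.08418.

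---

# Electronic Companion

## EC.1. Proofs for Section 3

### EC.1.1. Proof of Theorem 1

Fix an adversary. Let $\mathbb E_h$ condition on everything, real or simulated, before period $h$. Let $T$ be the period in which step 1 stops, with $T=H+1$ if it never does. Write $R_h$ and $R_h'$ for the revenues of the firm and the guide.

All coordinates of $X_h$ and $Y_h$ lie in $[0,\kappa]$. By (2),
$$\eta\kappa=\theta/8,\qquad \eta^2\kappa=p/2,\qquad \eta\theta/2=2p,\qquad \rho=3\theta e^{2L\tau}\le\epsilon.$$

*Feasibility.* For $h<T$, we have coordinatewise
$$x_h=z_h+(1-\theta)\sum_{j<h}I_jY_j\le\theta/2+(1-\theta)\le1-\kappa.$$
Every action in step 3 is therefore feasible. Since $\|x_h-y_h\|\le\epsilon$, Assumption 1 supplies the distribution $\nu'_h$ of step 4.

*One-period comparison.* Let $h<T$, and let $\nu_h$ be the real adversary's distribution. Then
$$\mathbb E_h[R_h-\langle\lambda_h,X_h\rangle]=(1-\theta)\langle\nu_h,\phi_h\rangle\ge(1-\theta)\langle\nu^\circ_h,\phi_h\rangle.$$
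Rejection gives $\phi_h\ge0$, so
$$\mathbb E_h[I_h(R'_h-\langle\lambda_h,Y_h\rangle)]\le\sum_b\min\{\nu_h^\circ(b),\nu_h'(b)\}\,\phi_h(b)\le\langle\nu^\circ_h,\phi_h\rangle.$$
Put $\Phi_h=\sum_i(P_{h,i}+Q_{h,i}-2)$. Then $\Phi_1=0$, and step 6 gives the identity $\langle\lambda_h,Z_h\rangle=\bar Ve^{-p}(\Phi_{h+1}-\Phi_h)$. Hence
$$\mathbb E_h[R_h]\ge(1-\theta)\mathbb E_h[I_hR_h']+\bar Ve^{-p}\,\mathbb E_h[\Phi_{h+1}-\Phi_h].$$
The conditional probability of $I_h=0$ is the total variation distance between $\nu^\circ_h$ and $\nu'_h$. It is at most $L\|x_h-y_h\|\le L\rho$. Summing over $h<T$ gives
$$\mathbb E\sum_{h<T}R_h\ge(1-\theta)\,\mathbb E\sum_{h<T}R'_h-HL\rho+\bar Ve^{-p}\,\mathbb E\Phi_T.\tag{EC.1}$$

*The guide's revenue.* Let $V'_h$ be the worst-case expected remaining revenue of $\mu'$ given the guide's history. Each $\nu_h'$ is admissible for the guide, so $\mathbb E_h[R_h'+V'_{h+1}]\ge V_h'$ for $h<T$. Since $V'_{H+1}=0$ and $V'_T\le\bar V$,
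$$\mathbb E\sum_{h<T}R_h'\ge\operatorname{Rev}^{\Lambda'}_{\delta+\epsilon}(\mu')-\bar V\Pr(T\le H).\tag{EC.2}$$

*The potential at the stopping time.* Let $A$ be the event $\|z_T\|>\theta/2$, and put $s_i=\eta^2\sum_{h<T}Z_{h,i}^2$. Since $Z_{h,i}^2\le\kappa(X_{h,i}+Y_{h,i})$,
$$s_i\le\tfrac p2(x_{T,i}+y_{T,i})\le p.$$
Every mean consumption vector has $\ell_1$ norm at most $d/c$, so $\mathbb E\sum_is_i\le pd\tau$.

The inequality $\log(1+t)\ge t-t^2$, valid for $|t|\le1/2$, gives
$$P_{T,i}+Q_{T,i}\ge e^{-s_i}\big(e^{\eta z_{T,i}}+e^{-\eta z_{T,i}}\big).$$
The right side is always at least $2-2s_i$. It is at least $e^p$ when $|z_{T,i}|>\theta/2$. Therefore
$$\mathbb E\Phi_T\ge e^p\Pr(A)-2-2pd\tau.\tag{EC.3}$$

*The distance between the states.* Let $w_h=\sum_{j<h}(1-I_j)Y_j$ and $D_h=\|x_h-y_h\|$. From $x_h-y_h=z_h-\theta\sum_{j<h}I_jY_j-w_h$ we get
$$D_h\le\|z_h\|+\theta+\|w_h\|.$$
Define $S_h=d+\sum_i(e^{w_{h,i}/\kappa}-1)$. Since $d\ge1$, we have $\|w_h\|\le\kappa\log S_h$.

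Any mean consumption vector $u$ has $u_i\le1/c$ and $\sum_iu_i\le d/c$. Hence $\sum_ie^{w_{h,i}/\kappa}u_i\le S_h/c$. Given the guide's type, $I_h$ is independent of its action and outcome. Using $e^t\le1+2t$ on $[0,1]$, we obtain for $h<T$
$$\mathbb E_h[S_{h+1}]\le S_h\Big(1+\frac{2LD_h}{\kappa c}\Big).$$
Thus $S_h\exp(-\frac{2L}{\kappa c}\sum_{j<h}D_j)$, stopped at $T$, is a nonnegative supermartingale starting at $d$. By the maximal inequality, it never exceeds $de^p$, except with probability at most $e^{-p}$.

Suppose it never exceeds $de^p$ and $A$ fails. Since $\kappa(\log d+p)\le2\kappa p\le\theta$, every $h\le T$ satisfies
$$D_h\le3\theta+\frac{2L}c\sum_{j<h}D_j.$$
Induction gives $D_h\le3\theta(1+2L/c)^{h-1}\le\rho$, so the algorithm does not stop. Hence
$$\Pr(T\le H)\le\Pr(A)+e^{-p}.\tag{EC.4}$$

*Conclusion.* Substitute (EC.2)–(EC.4) into (EC.1). The gain $\bar V\Pr(A)$ from (EC.3) covers the loss of at most $\bar V\Pr(A)$ from (EC.2). The firm's expected revenue is therefore at least
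$$(1-\theta)\operatorname{Rev}^{\Lambda'}_{\delta+\epsilon}(\mu')-\bar Ve^{-p}(3+2pd\tau)-HL\rho.$$
Finally, $e^{-p}(3+2pd\tau)\le5d\tau e^{-p/2}=\epsilon/(2\tau)$ and $HL\rho=\epsilon cL\tau e^{-L\tau}$. ∎

### EC.1.2. Proof of Theorem 2

We prove the bounds with $3\epsilon$ in place of $\epsilon$, which suffices after rescaling. Let $k=\lceil11\tau/\kappa\rceil$, which has the stated order.

If $\kappa c<1$, then $H\le k$. Each period has at most $N^H$ reachable states, and we solve (1) exactly. Otherwise, put $\Lambda=\lfloor\kappa c\rfloor\ge\kappa c/2$.

*The truncated game.* Modify $G(\Lambda,\epsilon)$ so that the firm must reject once $k$ nonzero lots have been consumed. A state is a multiset of at most $k$ nonzero bundles, so each period has at most $N^k$ states. Backward induction gives the value $\hat V$ and an optimal policy $\hat\mu$.

The number of lots is at most a binomial variable with mean $H/\Lambda\le2\tau/\kappa$. It reaches $k$ with probability at most $(2e/11)^k\le1/k\le\epsilon/\tau$. Follow an optimal policy of $G(\Lambda,\epsilon)$ until that happens. The argument for (EC.2) gives
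$$\hat V\ge V^\Lambda_\epsilon-\epsilon\bar V/\tau,\tag{EC.5}$$
where $\bar V$ bounds that policy's continuation values.

*General request sets.* Take $\bar V=H$. The last two terms of (3) then lose at most $\epsilon c$. Apply Theorem 1 twice. First let an optimal policy of $G(1,2\epsilon)$ guide play in $G(\Lambda,\epsilon)$. Then let $\hat\mu$ guide play in $G(1,0)$, and call the resulting policy $\mu$. With (EC.5), this gives
$$V^\Lambda_\epsilon\ge(1-\epsilon)V^*_{2\epsilon}-\epsilon c,\qquad \hat V\ge V^\Lambda_\epsilon-\epsilon c,\qquad \operatorname{Rev}(\mu)\ge v:=(1-\epsilon)\hat V-\epsilon c.$$
Hence $v\ge(1-3\epsilon)V^*_{3\epsilon}-3\epsilon c$. The first transfer is used only in the analysis.

*Inventory-independent sets.* In each of the three games, no optimal continuation value exceeds the initial value. Indeed, a firm with full stock can reject until period $h$ and then behave as if it were in any given state. We may therefore take $\bar V$ to be the value of the relevant game in (3) and (EC.5). Each of the three steps then loses at most a factor $1-\epsilon$, and $v:=(1-\epsilon)\hat V\ge(1-3\epsilon)V^*$. ∎

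### EC.1.3. Proofs of the corollaries

**Proof of Corollary 1.** Fix a state and a type in the truncated game. Let $\Delta_i$ be the change in continuation value caused by one lot of product $i$. The maximization in the backup is an MNL assortment problem over the products whose lots fit, with revenues $r_i+\Delta_i/\Lambda$. A revenue-ordered assortment is optimal (Talluri and van Ryzin 2004), so sorting solves it. The same holds for step 2 of Algorithm 1. Apply Theorem 2 with $N=m+1$ and $d=1$. ∎

**Proof of Corollary 2.** If $H<1/\epsilon$, use backward induction over all histories. Assume from now on that $\epsilon H\ge1$.

*A net of dual prices.* Let $\varphi_{h,b}(\lambda)=\max_a\{r_h(a,b)-\langle\lambda,\mathbb E[W]\rangle\}$, which lies in $[0,1]$ for $\lambda\ge0$. Linear programming duality gives
$$\operatorname{OPT}(U)=\min_{\lambda\ge0}F_U(\lambda),\qquad F_U(\lambda)=\langle\lambda,C\rangle+\sum_h\varphi_{h,b_h}(\lambda).$$
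A minimizer has $\langle\lambda,C\rangle\le F_U(0)\le H$, so $\|\lambda\|_1\le\tau$.

Average $q=\lceil\tau^2\epsilon^{-2}\log 4n\rceil$ independent vectors, each equal to $\tau e_i$ with probability $\lambda_i/\tau$ and to zero otherwise. By Hoeffding's inequality, some outcome matches $\lambda$ within $\epsilon$ in its inner products with $C/H$ and with every mean bundle. Let $\mathcal L$ be the set of all averages of $q$ vectors from $\{0,\tau e_1,\dots,\tau e_m\}$. Then $|\mathcal L|\le(m+1)^q$ and
$$\operatorname{OPT}(U)\le\min_{\lambda\in\mathcal L}F_U(\lambda)\le\operatorname{OPT}(U)+2\epsilon H.$$

*An augmented instance.* Add a counter resource of capacity $H$ for each $\lambda\in\mathcal L$. Every original action, including rejection, also consumes $1-\varphi_{h,b}(\lambda)$ of counter $\lambda$. Add a new rejection action that consumes nothing. Let
$$\Gamma(x)=\max_{\lambda\in\mathcal L}\{Hx_\lambda-\langle\lambda,C\rangle\}\in[0,H].$$
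After period $H$, we have $\Gamma\le H-\operatorname{OPT}(U)$. If the new action was never used, then also $\Gamma\ge H-\operatorname{OPT}(U)-2\epsilon H$.

Append $H$ periods with two types, which consume nothing and pay $\alpha$ and $0$. The first is always admissible. The second is admissible at tolerance $\delta$ in the $j$th extra period when $(\Gamma(x)-j)/H\le\delta$. This is a threshold rule. The extra periods guarantee at most $\alpha\Gamma$ at tolerance $0$, and at least $\alpha\Gamma-2\epsilon H$ at tolerance $\epsilon$. In the augmented instance, therefore,
$$\operatorname{Rev}(\mu)\le\alpha H-\operatorname{Reg}_\alpha(\mu),\qquad V^*_\epsilon\ge\alpha H-\inf_{\tilde\mu}\operatorname{Reg}_\alpha(\tilde\mu)-4\epsilon H.$$

Apply Theorem 2 and set $\hat R=\alpha H-v$. Since $v\ge V^*_\epsilon-3\epsilon H$, the first claim holds with error $7\epsilon H$, and we rescale $\epsilon$. The augmented instance has load $2\tau$, polynomially many bundles, and $\log d=O(q\log n)$. This gives the running time.

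For the ratio, try all multiples $\alpha$ of $\epsilon$ in $[0,1]$, and keep the largest with $\hat R\le\epsilon H$. This $\alpha$ is at least the best ratio minus $\epsilon$. Its policy has ratio at least $\alpha-\epsilon/\beta$. ∎

## EC.2. Proofs for Section 4

### EC.2.1. Proof of Theorem 3

Take a formula with $M$ clauses as in Gap-ETH. Set
$$t=\lfloor\tau/4\rfloor,\quad \gamma'=\frac{\gamma}{6D^2},\quad g=\Big\lfloor\Big(\frac{\gamma'^2}{720\epsilon}\Big)^2\Big\rfloor,\quad \ell=\Big\lceil\sqrt{\frac M{2tg}}\Big\rceil,\quad J=2tg\ell.$$
For large $M$ we have $M\le J\ell\le2M$. Choosing $\epsilon_0$ small makes $g$ as large as needed.

*Blocks and tests.* Split the clauses into $J$ blocks of at most $\ell$ clauses each. A *label* of a block is an assignment to its variables that satisfies all its clauses. Each block has at most $8^\ell$ labels. If one has none, the formula is unsatisfiable and we stop.

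Create a *test* for each variable and each pair of blocks containing it. A test $e$ has two ends $\iota\in\{1,2\}$, in blocks $j(e,\iota)$. Let $f_{e,\iota}(\sigma)\in\{\pm1\}$ be the value that label $\sigma$ of that block gives the variable. A labeling $(\sigma_j)_{j\le J}$ passes $e$ if the two values agree.

Each block is in fewer than $3D\ell$ tests, so greedy edge coloring splits the tests into $6D\ell$ matchings on the blocks. Complete each to a perfect matching using dummy tests with $f\equiv1$. Split each perfect matching into $t$ *batches* of $g\ell$ tests. Arrange each batch $B$ as an array with $\ell$ rows and $g$ columns, and write $e=(B,o,i)$ for the test in row $o$ and column $i$. Every block now has exactly $6D\ell$ test ends, and there are $3D\ell J\le6DM$ tests.

Let $\psi(s)$ be the expected absolute value of a sum of $s$ independent uniform signs. Define
$$\Psi=\max_{\text{labelings}}\ \text{average over all rows of }\psi(\text{number of tests passed in the row}).$$
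If the formula is satisfiable, then $\Psi=\psi(g)$.

Suppose instead that every assignment violates at least $\gamma M$ clauses. A labeling gives consistent values to all variables that appear in no failed test. These values satisfy all but at most $D$ clauses per failed test. So at least $\gamma M/D$ tests fail, which is a fraction at least $\gamma'$. At least a fraction $\gamma'/2$ of the rows then pass at most $(1-\gamma'/2)g$ tests. The function $\psi$ is nondecreasing, and $\psi(s)\sim\sqrt{2s/\pi}$. For large $g$, each such row loses at least $\gamma'\sqrt g/6$, and so
$$\Psi\le\psi(g)-\gamma'^2\sqrt g/12.\tag{EC.6}$$

*The instance.* Put $c=6D\ell2^g$, $H_1=tc$ and $q=1/(2g\ell)$. There is a resource $(j,\sigma)$ of capacity $c$ for each block $j$ and each of its labels $\sigma$. There is also a *budget* resource of capacity $H_1$. The horizon has three phases.

- **Phase I** has $H_1$ periods. Each offers revenue $1/2$ for one unit of budget. Let $K$ be the budget left afterwards.
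- **Phase II** has a period $(B,\chi)$ for each batch $B$ and each $\chi\in\{\pm1\}^g$, so it has $H_1$ periods. The adversary picks $b\in\{\pm1\}^\ell$. Accepting pays 1. For each end $\iota$ of each test $e=(B,o,i)$, it uses one unit of every resource $(j(e,\iota),\sigma)$ with $b_o\chi_if_{e,\iota}(\sigma)=1$.
- **Phase III** has a period $(B,\iota,\chi)$ for each batch, end and sign vector, so it has $2H_1$ periods. There is one type, with options $a\in\{\pm1\}^\ell$. Option $a$ *sells* the block $j((B,o,i),\iota)$ for every $(o,i)$ with $a_o\chi_i=1$. Selling a block pays $q$, uses $q$ units of budget, and uses one unit of each of the block's resources.

The tests in a batch have disjoint blocks, so all rewards and bundle entries lie in $[0,1]$. The load is $4t\le\tau$. For large $M$, the instance has size $n\le2^{5\ell}$ and is built in time $2^{O(\ell)}$.

*Consumption in Phase II.* Let $b_{B,o}(\chi)$ be the $o$th sign sent in period $(B,\chi)$. For $e=(B,o,i)$, put $\hat b_e=\sum_\chi b_{B,o}(\chi)\chi_i$. Accepting all requests uses $c/2+A_j(\sigma)\le c$ units of resource $(j,\sigma)$, where
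$$A_j(\sigma)=\frac12\sum_{(e,\iota):\,j(e,\iota)=j}\hat b_e\,f_{e,\iota}(\sigma).$$
For a labeling, let $\xi_e$ be the average of the values at the two ends of $e$. It is $\pm1$ if $e$ passes and $0$ otherwise. Then
$$\sum_jA_j(\sigma_j)=\sum_{B,o}\sum_\chi b_{B,o}(\chi)\sum_i\chi_i\,\xi_{(B,o,i)}.$$
Maximizing over the signs $b$ gives $2^g\psi(s)$ for a row with $s$ passed tests. There are $6Dt\ell^2$ rows, and $qJc=H_1$. Hence
$$\min_{b,\,(\sigma_j)}\ q\sum_j\Big(\frac c2-A_j(\sigma_j)\Big)=v:=H_1\Big(\frac12-\frac\Psi{2g}\Big).\tag{EC.7}$$
In the satisfiable case, $v$ equals a known number $v_0$. In the other case, (EC.6) and the choice of $g$ give $v\ge v_0+30\epsilon H_1$.

*An upper bound on revenue.* Let the adversary send a fixed sequence attaining (EC.7), with labeling $(\sigma_j)$. Price each resource $(j,\sigma_j)$ at $q$. Phase III revenue equals the value of the priced units it uses. A Phase II request uses priced units worth at most $2g\ell q=1$, so rejecting it frees no more value than it forgoes. Phases II and III therefore earn at most $H_1+v$. By the budget, they also earn at most $H_1+K$. Total revenue is at most
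$$\frac{H_1-K}2+H_1+\min\{K,v\}=\frac{3H_1+v}2-\frac{|K-v|}2.\tag{EC.8}$$

*A matching policy.* Keep $K=\lceil v\rceil$ and accept all of Phase II. Then choose $\sigma_j$ to maximize $A_j$ in each block. For each $(B,\iota,o)$, define $f\in\{\pm1\}^g$ by $f_i=f_{e,\iota}(\sigma_{j(e,\iota)})$, where $e=(B,o,i)$. In period $(B,\iota,\chi)$, play
$$a_o=-b_{B,o}(\chi_1f_1,\dots,\chi_gf_g).$$
The change of variables $\chi_i\mapsto\chi_if_i$ shows that the end $(e,\iota)$ sells its block $2^{g-1}-\frac12f_i\hat b_e$ times. Block $j$ is thus sold exactly $c/2-A_j(\sigma_j)$ times. Because $\sigma_j$ is its most heavily used label, no capacity in the block is exceeded.

By (EC.7), this plan is worth at least $v$. Each option pays at most $1/2$, so following it while the budget allows earns at least $v-1/2$. Together with (EC.8), this gives
$$\frac{3H_1+v}2-1\le V^*\le\frac{3H_1+v}2\le2H_1.$$

*Deciding the formula.* The two cases differ in $V^*$ by at least $15\epsilon H_1-1$. An estimate as in (a) errs by at most $2\epsilon H_1$, so it separates them for large $M$.

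For a policy as in (b), (EC.8) gives $\mathbb E|K-v|\le2+4\epsilon H_1\le5\epsilon H_1$ for large $M$. The adversary has no choices in Phase I, so we can simulate that phase and test whether $K<v_0+15\epsilon H_1$. By Markov's inequality, this decides the formula with probability at least $2/3$.

Finally, $\tau\le8t$, $\epsilon^{-2}=O(g)$, and $\log^2n=O(\ell^2)=O(M/(tg))$. The assumed algorithm therefore runs in time $2^{O(\beta_0M)}$, with a constant that depends only on $\gamma$ and $D$. For small $\beta_0$, this contradicts Gap-ETH. ∎

### EC.2.2. Proof of Theorem 4

We use the standard reverse Chernoff bound. There is an absolute constant $K_0$ such that a sum $S$ of $j$ independent uniform signs satisfies
$$\Pr(|S|\ge s)\ge K_0^{-1}e^{-K_0s^2/j}\qquad\text{for }0\le s\le j/8.$$
Let $t=\lfloor\tau/2\rfloor$, and let $k$ be the largest even integer at most $\log n/(128K_0\epsilon^2)$.

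*Many separated states.* Greedily choose $k$-subsets of $\{1,\dots,n\}$ whose pairwise intersections have size at most $k/2$. Each choice excludes at most $2^kn^{k/2}$ subsets. For large $n$, we obtain at least $n^{k/3}$ of them.

Draw $n$ independent uniform bundles from $\{0,1\}^n$, and sum the bundles in each chosen subset. In each coordinate, two such sums differ by $S/2$, where $S$ is a sum of at least $k$ signs. The difference is at least $4\epsilon k$ in absolute value with probability at least $1/(K_0\sqrt n)$. The coordinates are independent, and $n^{2k}e^{-\sqrt n/K_0}<1$ for large $n$. So some choice of bundles separates all pairs of sums by $4\epsilon k$ in maximum norm.

Take $t$ copies of these bundles on disjoint resources, each of capacity $k$. In each of the first $tk$ periods, the firm may consume any one bundle, for no revenue. It can thus reach each of $M\ge n^{tk/3}$ target states, which are pairwise at distance at least $4\epsilon$.

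*The hidden rule.* Choose a target $x^\circ$. Append $tk$ periods with two types, which consume nothing and pay $1$ and $0$. The first is always admissible. The second is admissible at tolerance $\delta$ when $2\epsilon-\|x-x^\circ\|\le\delta$. The load is $2t\le\tau$. Steering to $x^\circ$ shows that $V^*_\epsilon=tk$, so the method must earn at least $tk/2$.

The open balls of radius $2\epsilon$ around the targets are disjoint. Outside the ball of $x^\circ$, the zero type is admissible at every tolerance.

Suppose the method makes at most $Q$ evaluations, and let $x^\circ$ be uniform. Fix the method's random bits, and consider the run in which every evaluation reports the zero type admissible. The evaluated points and the state after period $tk$ meet at most $Q+1$ balls. If the ball of $x^\circ$ is not among them, the true run is the same, and the adversary holds the firm to zero revenue. The expected revenue is therefore at most $tk(Q+1)/M$. This forces
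$$Q\ge M/2-1=n^{\Omega(\tau\epsilon^{-2}\log n)}.\qquad∎$$
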